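\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newcommand{\MMCBI}{\textsc{max-MCBI}}
\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gr}{gr}

\title{Stable Near-Minimum Cycle Bases\\ and Dense Minors of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Inserting one edge can force every cycle of a minimum cycle basis to change. We determine how many cycles must change per edge update, the \emph{recourse}, when the basis may be heavier than the minimum by a factor $\alpha$. Fix $\alpha>1$ that is not an even integer, and any graph $U$ with a cycle. In the worst case over sequences of subgraphs of $U$ with polynomially bounded positive integer weights, the optimal recourse equals, up to polylogarithmic factors, the largest density of a minor of $U$ of girth greater than $\alpha$. The upper bound holds at every update and is achieved by a deterministic polynomial-time online algorithm. The lower bound holds offline and on average.

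For unweighted graphs with $m$ edges and fixed $\alpha\in(2t,2t+2)$, where $t\geq0$ is an integer, the recourse is at most $m^{1/(t+1)}$ up to polylogarithmic factors. This exponent is optimal for $t=0,1,2,3,5$, and for all $t$ under the Erd\H{o}s girth conjecture. We also give a bicriteria algorithm for the intersection of cycle bases of graphs at small edit distance, whose guarantee does not depend on the number of graphs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A molecular dynamics simulation produces a long sequence of graphs on one set of atoms, in which a few bonds form or break between consecutive frames. The rings of each frame are commonly described by a minimum cycle basis. To follow the rings over time, one needs bases that agree from frame to frame as much as possible~\cite{AWW24,ABM25}.

Aboulfath, Watel, Weisser, Mautor and Barth~\cite{AWW24} formalized this goal as \MMCBI: choose a minimum cycle basis in each of $k$ graphs so that as many cycles as possible lie in all $k$ bases. They proved that the problem is NP-hard for $k=3$ and hard to approximate within $k^{1-\varepsilon}$. They suggested that the small edit distance between the graphs of a trajectory might be exploited.

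For exactly minimum bases, a small edit distance does not guarantee any agreement. A minimum cycle basis of $K_{2,q}$ consists of squares. After the two vertices of the first side are joined, it consists of triangles. Yet the old squares remain short cycles of the new graph. This suggests the question studied here: \emph{if the bases may be a factor $\alpha$ away from minimum, how many cycles must be replaced when one edge changes?} We call this number the \emph{recourse}.

We know of no earlier trade-off between these two quantities. The closest results concern the \emph{congestion} of a basis, the largest number of its cycles through one edge. Freedman and Hastings~\cite{FH21} obtained congestion $O(\log^2 n)$ in every $n$-vertex graph. Knauer~\cite{K26} improved this to $O(\log n)$, and Long, Pettie and Saranurak~\cite{LPS26} made his proof algorithmic. Geniet and Giocanti~\cite{GG26} obtained constant congestion when a minor is excluded. Parter and Yogev~\cite{PY19} built cycle covers whose congestion and lengths are within polylogarithmic factors of optimal. These results are static. Low congestion limits the damage of one deletion, but it must then be restored, and it does not account for insertions that shorten many cycles at once. Gupta, Talwar and Wieder~\cite{GTW14} studied changing bases of general matroids, and compared the cost with an offline optimum instead of bounding it.

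\medskip
\textbf{Our contributions.}
Let $\mu_g(G)$ be the largest ratio of edges to vertices in a minor of $G$ of girth greater than $g$. We show that this parameter governs the recourse. Our main result, Theorem~\ref{theo:main}, concerns any host graph $U$ with a cycle and any fixed $\alpha>1$ that is not an even integer. In the worst case over trajectories inside $U$ with polynomially bounded weights, the optimal recourse for ratio $\alpha$ is $\mu_{\lfloor\alpha\rfloor}(U)$, up to a factor $O(\log^5 n)$.

The algorithm (Theorem~\ref{theo:online}) is deterministic, online and polynomial, and its bound holds at every step. It does not need to know $U$, only a bound on the parameter for the individual frames. It approximates the $j$-th lightest cycle of a minimum basis for every $j$. The lower bound (Theorem~\ref{theo:host}) applies even if the whole trajectory is known, the recourse is averaged, and only the total weight is approximated. Table~\ref{tab:results} lists the consequences for unweighted graphs.

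We also treat the intersection problem itself (Theorem~\ref{theo:intersection}). Suppose that the edges that are not common to all $k$ graphs touch $d$ vertices, and let $G$ be the common subgraph. For every integer $g\geq1$, we compute bases of ratio $g$ whose intersection is within $\mu_g(G)\,d$ of the dimension of the cycle space of $G$. No choice of bases can exceed that dimension. If $G$ is planar, ratio $2$ thus loses at most $3d$ cycles, for every $k$.

\begin{table}[ht!]
\centering
\caption{Recourse for unweighted graphs with $n$ vertices and at most $m$ edges (Corollary~\ref{cor:table}). The ratio $\alpha$ is fixed except in the last two rows. The lower bounds use graphs of maximum degree $3$. The starred bound holds for $t=1,2,3,5$, and for every $t\geq1$ under the Erd\H{o}s girth conjecture.}
\label{tab:results}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lll}
\toprule
Graphs & Ratio $\alpha$ & Recourse\\
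\midrule
planar & $\alpha<2$ & $\Omega(n/\log n)$\\
excluding a fixed minor & $\alpha>2$ & $O(\log^5 n)$\\
\midrule
all & $\alpha<2t+2$ & $\Omega((n/\log n)^{1/(t+1)})$ $^*$\\
all & $\alpha>2t$ & $O(m^{1/(t+1)}\log^5 n)$\\
\midrule
all & $o(\log n/\log\log n)$ & not polylogarithmic\\
all & $4\lceil\log n/\log\log n\rceil$ & polylogarithmic\\
\bottomrule
\end{tabular}
\end{table}

The main idea is to replace the number of independent short cycles, which can jump under one update, by an upper bound $\rho$ that changes slowly. We define $\rho$ by putting prices on the edges, and show that $\rho$ independent, slightly longer cycles can be found with low congestion. An algorithm that keeps up with $\rho$ already holds almost all the cycles that the next insertion can require.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:edit} proves a structural lemma and applies it to the intersection problem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:online} the online algorithm and the main theorem.

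\section{Formal Definitions}
\label{sec:def}

Graphs are simple and share a set $V$ of $n\geq3$ vertices. Each edge $e$ has a weight $\omega(e)\in\{1,\dots,W\}$, which is the same in all graphs that contain it. The unweighted case is $W=1$. We identify sets of edges with vectors over $\F$ and write $\oplus$ for their sum. The space of all subsets of an edge set $Q$ is $\F^Q$. The symbol $\log$ denotes the binary logarithm.

As in~\cite{AWW24}, a \emph{cycle} is a set of edges in which every vertex has even degree. It is \emph{elementary} if it forms a connected $2$-regular subgraph. Every cycle is a disjoint union of elementary cycles. The cycles of $G$ form a vector space of dimension $\nu(G)$, whose bases are the \emph{cycle bases}. The weight of a basis is the sum of the weights of its cycles. For a set $S$ of cycles, $S_{\leq r}$ is the subset of those of weight at most $r$.

Let $Z_r(G)$ be the span of the cycles of $G$ of weight at most $r$, and let $z_G(r)$ be its dimension. By the optimality of the greedy algorithm for matroids, every minimum cycle basis $M$ satisfies $\spn(M_{\leq r})=Z_r(G)$ for all $r$. Such a basis consists of elementary cycles and can be computed in polynomial time~\cite{H87}.

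\begin{definition}
Let $\alpha\geq1$. A cycle basis $B$ of $G$ is \emph{$\alpha$-minimum} if $|B_{\leq\alpha r}|\geq z_G(r)$ for every $r$. It is \emph{$\alpha$-approximate} if its weight is at most $\alpha$ times the minimum.
\end{definition}

Thus $B$ is $\alpha$-minimum when, for every $j$, its $j$-th lightest cycle weighs at most $\alpha$ times the $j$-th lightest cycle of a minimum basis. Such a basis is $\alpha$-approximate. Our upper bounds use the stronger notion, and our lower bounds the weaker one.

A \emph{trajectory} is a sequence $G_0,G_1,\dots$ in which consecutive graphs differ by at most one edge.

\begin{problem}
Given a trajectory, choose an $\alpha$-minimum (or $\alpha$-approximate) basis $B_\tau$ of each $G_\tau$ so that the \emph{recourse} $|B_\tau\mathbin{\triangle}B_{\tau-1}|$ is small for $\tau\geq1$. An \emph{online} algorithm chooses $B_\tau$ before it sees $G_{\tau+1}$.
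\end{problem}

Frames that differ by several edges can be joined by performing the deletions first and the insertions next. Every intermediate graph is then a subgraph of one of the two frames.

Minors are multigraphs. The \emph{girth} is the least number of edges of a nonempty cycle, so a loop gives girth $1$, two parallel edges give girth at most $2$, and a forest has infinite girth. For an integer $g\geq1$, let
\[
\mu_g(G)=\max\Bigl(\{1\}\cup\Bigl\{\tfrac{|E(H)|}{|V(H)|} : H\text{ is a minor of $G$ of girth greater than }g\Bigr\}\Bigr).
\]
This parameter does not increase when edges are deleted. The next two lemmas collect standard facts and are proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:density}
Let $G$ have $m$ edges and let $t\geq1$. Then $\mu_{2t}(G)\leq2\mu_{2t+1}(G)$ and $\mu_{2t}(G)\leq1+m^{1/(t+1)}$. If $G$ is planar, then $\mu_2(G)\leq3$. If $G$ has no $K_h$ minor, then $\mu_2(G)=O(h\sqrt{\log h})$.
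\end{lemma}

Order all cycles by weight, breaking ties lexicographically. For a set $S$ of cycles, let $\gr(S)$ consist of the members of $S$ that are not in the span of the earlier members.

\begin{lemma}
\label{lem:greedy}
For every $r$, the set $\gr(S)_{\leq r}$ is a basis of $\spn(S_{\leq r})$. Moreover, $|\gr(S)\mathbin{\triangle}\gr(S')|\leq2\,|S\mathbin{\triangle}S'|$ for all $S$ and $S'$.
\end{lemma}

Finally, we break ties between paths. Number the pairs of vertices $e_1,e_2,\dots$ and set $\tilde\omega(e_j)=\omega(e_j)+2^{-j}$ for each edge. Distinct edge sets have distinct $\tilde\omega$-weights, and a $\tilde\omega$-shortest path is also $\omega$-shortest. We call the $\tilde\omega$-shortest path between two vertices of $G$ \emph{canonical} in $G$. Its subpaths are canonical too.

\section{Case of a Small Edit Distance}
\label{sec:edit}

Let $G$ be a graph and $T\subseteq V$ a set of \emph{terminals}. For a vertex $v$ connected to $T$, let $P_v$ be the $\tilde\omega$-shortest path from $v$ to $T$. It contains exactly one terminal, its end $\pi(v)$. If $u$ lies on $P_v$, then $P_u$ is a final segment of $P_v$. Hence these paths form a forest with one terminal in each tree. For an edge $e=uv$ of $G$ whose ends are connected to $T$, define the \emph{link}
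\[
L_e=P_u\oplus\{e\}\oplus P_v .
\]
It is empty if $e$ is in the forest. Its set of vertices of odd degree is $\{\pi(u)\}\mathbin{\triangle}\{\pi(v)\}$.

These regions and paths are those of Mehlhorn's Steiner tree algorithm~\cite{M88}. For a single terminal, the next lemma is Horton's decomposition~\cite{H87}.

\begin{lemma}
\label{lem:links}
Let $Q$ be a set of edges outside $G$, each with both ends in $T$. Let $c$ be an elementary cycle of $G+Q$ that contains a terminal. Then $L_e$ is defined and $\omega(L_e)\leq\omega(c)$ for every $e\in c\setminus Q$, and
$c\setminus Q=\bigoplus_{e\in c\setminus Q}L_e$.
\end{lemma}
\begin{proof}
Let $e=uv\in c\setminus Q$. The path $c\setminus\{e\}$ from $u$ to $v$ contains a terminal. Consider its segment from $u$ to the first terminal and its segment from the last terminal to $v$. They are edge-disjoint. Each contains only one terminal, so neither uses an edge of $Q$. Thus $P_u$ and $P_v$ exist, and $\omega(P_u)+\omega(e)+\omega(P_v)\leq\omega(c)$.

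In the sum of the links, $P_v$ occurs once for each edge of $c\setminus Q$ at $v$. This number is even if $v\notin T$, and $P_v$ is empty if $v\in T$. So only $c\setminus Q$ remains.\qed
\end{proof}

Fix an integer $g\geq1$. Let $D_r$ be the span of the cycles of $G$ that are sums of at most $g$ links, each of weight at most $r$. Note that $D_r\subseteq Z_{gr}(G)$. We now thin out the links with the greedy spanner construction of Alth\"ofer et al.~\cite{ADD93}. Spanners were used to approximate a single minimum cycle basis in~\cite{KMM11}.

\begin{lemma}
\label{lem:exceptional}
Given $G$, $T$ and $g$, one can compute in polynomial time a subspace $\Lambda\subseteq\F^{E(G)}$ of dimension at most $\mu_g(G)\,|T|$ with the following property. For all $Q$ and $c$ as in Lemma~\ref{lem:links} and all $r\geq\omega(c)$,
\[
c\in D_r+\Lambda+\F^Q .
\]
\end{lemma}
\begin{proof}
Scan the edges $e=uv$ that have a link and are not in the forest, by nondecreasing $\omega(L_e)$. Regard $e$ as an edge between $\pi(u)$ and $\pi(v)$. Add it to an initially empty set $\Sigma$, unless this would create a cycle of at most $g$ edges in the multigraph $(T,\Sigma)$.

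The final multigraph has girth greater than $g$. It is a minor of $G$, obtained by contracting the trees of the forest. Hence $|\Sigma|\leq\mu_g(G)|T|$. Let $\Lambda=\spn\{L_f:f\in\Sigma\}$.

By Lemma~\ref{lem:links}, it suffices to show that every link $L_e$ of weight at most $r$ lies in $D_r+\Lambda$. This is clear if $e$ is in the forest or in $\Sigma$. Otherwise $e$ forms a cycle on $T$ with edges $f_1,\dots,f_s\in\Sigma$ scanned before it, where $0\leq s\leq g-1$. The sum $L_e\oplus L_{f_1}\oplus\dots\oplus L_{f_s}$ then has no vertex of odd degree. Its terms have weight at most $r$, so it belongs to $D_r$.\qed
\end{proof}

The space $\Lambda$ depends neither on $Q$ nor on $r$. This is why a single set of cycles can serve any number of graphs.

\begin{theorem}
\label{theo:intersection}
Let $G_1,\dots,G_k$ be weighted graphs, let $G=\bigcap_i G_i$, and let $d$ be the number of vertices incident with an edge of $\bigcup_iE(G_i)\setminus E(G)$. For every integer $g\geq1$, one can compute in polynomial time $g$-minimum bases $B_i$ of the graphs $G_i$ such that
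\[
|B_1\cap\dots\cap B_k|\;\geq\;\nu(G)-\mu_g(G)\,d .
\]
\end{theorem}
\begin{proof}
Let $T$ be the set of these $d$ vertices, and take $\Lambda$ from Lemma~\ref{lem:exceptional}. Scan a minimum cycle basis of $G$ by nondecreasing weight. Put a cycle in $B$ if it is not in $\Lambda+\spn(B)$ at that moment. Then $B$ is linearly independent modulo $\Lambda$, and
\begin{equation}
\label{eq:common}
Z_s(G)\subseteq\spn(B_{\leq s})+\Lambda\qquad\text{for every }s .
\end{equation}
In particular, $|B|\geq\nu(G)-\dim\Lambda\geq\nu(G)-\mu_g(G)d$.

Fix $i$. Extend $B$ to a basis $B_i=B\cup X$ of $G_i$ by scanning a minimum cycle basis of $G_i$ by nondecreasing weight, and keeping each cycle that preserves linear independence. For every $r$ we have $Z_r(G_i)\subseteq\spn(B)+\spn(X_{\leq r})$, so
\begin{equation}
\label{eq:count}
z_{G_i}(r)\leq|X_{\leq r}|+\dim\bigl(Z_r(G_i)\cap\spn(B)\bigr).
\end{equation}

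Let $Q=E(G_i)\setminus E(G)$ and $\Lambda'=\Lambda+\F^Q$. No vector of $B$ or $\Lambda$ uses an edge of $Q$, so $B$ is also linearly independent modulo $\Lambda'$. An elementary cycle of $G_i$ that avoids $T$ lies in $G$, and Lemma~\ref{lem:exceptional} applies to all the others. With~\eqref{eq:common}, this gives
\[
Z_r(G_i)\subseteq Z_{gr}(G)+\Lambda'\subseteq\spn(B_{\leq gr})+\Lambda' .
\]
Independence modulo $\Lambda'$ now implies $Z_r(G_i)\cap\spn(B)\subseteq\spn(B_{\leq gr})$. By~\eqref{eq:count}, $z_{G_i}(r)\leq|X_{\leq r}|+|B_{\leq gr}|$. Hence $B_i$ is $g$-minimum.\qed
\end{proof}

\section{Lower Bounds on the Recourse}
\label{sec:lower}

Throughout this section, $g\geq1$ is an integer, $0<\delta\leq1$, and $\alpha=g+1-\delta$. The bounds concern all sequences of bases, so they also apply to offline and randomized algorithms.

\begin{lemma}
\label{lem:gadget}
Let $G^+$ consist of a spanning tree of diameter at most $D$ with unit weights, and of $q$ further \emph{heavy} edges of weight $W\geq2(g+1)D/\delta$. Let $F$ be a nonempty set of tree edges such that every nonempty cycle of $G^-=G^+-F$ has more than $g$ heavy edges. Then every $\alpha$-approximate basis of $G^+$ has at least $\delta q/(2g)$ cycles that meet $F$.
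\end{lemma}
\begin{proof}
We have $\nu(G^+)=q$, and the fundamental cycles of the tree form a basis of weight at most $q(W+D)$. Suppose that $x$ cycles of an $\alpha$-approximate basis meet $F$. Each of them contains a heavy edge, and each of the others contains at least $g+1$. Therefore
\[
xW+(q-x)(g+1)W\;\leq\;\alpha q(W+D)\;\leq\;(g+1-\delta/2)\,qW ,
\]
which gives $gx\geq\delta q/2$.\qed
\end{proof}

Consider the periodic trajectory that starts at $G^-$, inserts the edges of $F$ one by one, and deletes them one by one. The cycles that meet $F$ must enter the basis during the first half of a period and leave it during the second half. So the average recourse over each period is at least
\begin{equation}
\label{eq:average}
\frac{\delta q}{2g\,|F|}.
\end{equation}

\begin{theorem}
\label{theo:host}
Let $U$ be an $n$-vertex graph that is not a forest, let $\mu=\mu_g(U)$, and let $W=\lceil2(g+1)n/\delta\rceil$. There are weights in $\{1,W\}$ with the following properties.
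\begin{enumerate}
\item Along some periodic trajectory of subgraphs of $U$, every sequence of $\alpha$-approximate bases has average recourse at least $\delta\mu/(4g)$ over each period.
\item If $\mu\geq8g/\delta$, there are subgraphs $G^-\subsetneq G^+$ of $U$ whose $\alpha$-approximate bases never share more than $\nu(G^-)-\delta\mu d/(16g)$ cycles. Here $d$ is the number of vertices incident with $E(G^+)\setminus E(G^-)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\mu<2$, repeatedly delete and reinsert an edge of a cycle. The dimension changes at every step, so the recourse is at least $1\geq\delta\mu/(4g)$.

Assume $\mu\geq2$. Let $H$ be a minor of girth greater than $g$ with $p$ vertices and $\mu p$ edges. By passing to a densest component, we may assume that $H$ is connected. Then $U$ has a subgraph $G^+$ made of $p$ vertex-disjoint trees, one for each vertex of $H$, and of one edge for each edge of $H$. We ignore the remaining vertices, which stay isolated.

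Let $F$ consist of the $p-1$ edges that represent a spanning tree of $H$. Give weight $1$ to $F$ and to the $p$ trees, which together form a spanning tree of $G^+$. Give weight $W$ to all other edges. The number of heavy edges of $G^+$ is $q=\mu p-p+1\geq\mu|F|/2$. The heavy edges of a nonempty cycle of $G^-=G^+-F$ form a nonempty cycle of $H$, so there are more than $g$ of them. Lemma~\ref{lem:gadget} applies with $D=n$, and~\eqref{eq:average} gives the first statement.

For the second statement, note that $q\leq\nu(G^-)+|F|$ and $d\leq2|F|$. By Lemma~\ref{lem:gadget}, the number of shared cycles is at most
\[
q-\frac{\delta q}{2g}\leq\nu(G^-)+|F|-\frac{\delta\mu|F|}{4g}\leq\nu(G^-)-\frac{\delta\mu|F|}{8g}\leq\nu(G^-)-\frac{\delta\mu d}{16g}.
\]
\qed
\end{proof}

For fixed $g$, the second statement shows that the loss in Theorem~\ref{theo:intersection} has the right order, already for $k=2$. The next construction needs neither weights nor large degrees.

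\begin{theorem}
\label{theo:subcubic}
Let $H$ be a multigraph of girth greater than $g$ with $p$ vertices and $q\geq2$ edges. There is a periodic trajectory of unweighted graphs with maximum degree at most $3$ and $O(\delta^{-1}gq\log q)$ vertices, along which every sequence of $\alpha$-approximate bases has average recourse at least $\delta q/(2gp)$ over each period. If $p=2$, these graphs are planar.
\end{theorem}
\begin{proof}
We may assume that $H$ has no isolated vertex, so $p\leq2q$. Replace each vertex $v$ by a balanced rooted binary tree with $\deg_H(v)$ leaves. For each edge $uv$ of $H$, join a leaf of the tree of $u$ to a leaf of the tree of $v$ by a heavy edge, using every leaf once. Add one more balanced binary tree with $p$ leaves, and match its leaves to the $p$ roots by a set $F$ of edges.

This graph has $O(q)$ vertices and maximum degree at most $3$. Its edges that are not heavy form a spanning tree of diameter $D=O(\log q)$. As before, the heavy edges of a nonempty cycle that avoids $F$ form a nonempty cycle of $H$. So~\eqref{eq:average} holds with $W=\lceil2(g+1)D/\delta\rceil$ and $|F|=p$.

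Finally, replace each heavy edge by a path of $W$ unit edges. This preserves the cycle spaces and the weights of all cycles. If $p=2$, taking the two vertex trees to be mirror images gives a planar graph.\qed
\end{proof}

\section{Case of a Whole Trajectory}
\label{sec:online}

Theorem~\ref{theo:intersection} needs to know in advance where the graphs differ, and it says nothing once the updates have touched every vertex. We now remove both limitations.

We first work with one weight threshold. Fix a real number $R>0$ and an integer $\kappa\geq1$. A \emph{price function} on $G$ is a map $y:E(G)\to\mathbb{R}_{\geq0}$, extended to edge sets by summation. Let $C(G,y)$ be the span of the cycles $c$ of $G$ with $\omega(c)\leq R$ and $y(c)<1$. Define
\[
\rho(G)=\Bigl\lfloor\;\inf_y\;\bigl(\dim C(G,y)+\kappa\,y(E(G))\bigr)\Bigr\rfloor .
\]
This number is used only in the analysis. Taking $y=0$ shows that $\rho(G)\leq z_G(R)$.

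\begin{lemma}
\label{lem:lipschitz}
For every edge $e\notin E(G)$, we have $\rho(G)\leq\rho(G+e)\leq\rho(G)+\kappa$.
\end{lemma}
\begin{proof}
Restricting a price function from $G+e$ to $G$ increases neither term. Conversely, extend a price function on $G$ by $y(e)=1$. No cycle through $e$ has price less than $1$, so the first term is unchanged. The second term increases by the integer $\kappa$.\qed
\end{proof}

The next lemma is the only step of the algorithm's analysis in which minors play a role.

\begin{lemma}
\label{lem:dominates}
If $R=gr$ and $\kappa\geq27\,g\,\mu_g(G)\ln n$, then $\rho(G)\geq z_G(r)$.
\end{lemma}
\begin{proof}
Fix a price function $y$. Let $Y=y(E(G))$ and $\theta=1/(3g)$. Call a canonical path of $G$, or a single edge, \emph{expensive} if its price is at least $\theta$. There are fewer than $n^2$ expensive objects.

We claim that some set $Q$ of at most $9gY\ln n$ edges contains an edge of every expensive object. This is the usual sampling argument for hitting paths~\cite{UY91}. If $Y<\theta$, take $Q=\emptyset$. Otherwise draw $s=\lceil2(Y/\theta)\ln n\rceil$ edges independently, with probabilities proportional to $y$. Each expensive object is missed with probability at most $(1-\theta/Y)^s\leq n^{-2}$, so some outcome misses none. Since $n\geq3$, we have $s\leq3(Y/\theta)\ln n=9gY\ln n$, which proves the claim.

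Let $T$ be the set of ends of the edges of $Q$. Apply Lemma~\ref{lem:exceptional} to $G-Q$ and $T$. It gives spaces $D_r$ and $\Lambda$ with $\dim\Lambda\leq2\mu_g(G)|Q|$.

The $\tilde\omega$-shortest path in $G$ from a vertex $v$ to $T$ contains only one terminal, so it avoids $Q$. It is therefore the path $P_v$ of $G-Q$. Thus $P_v$ is canonical in $G$ and avoids $Q$, which implies $y(P_v)<\theta$. Every edge of $G-Q$ also has price less than $\theta$. So every link has price less than $3\theta=1/g$. It follows that
\begin{equation}
\label{eq:cheap}
D_r\subseteq C(G,y).
\end{equation}

Next, let $c$ be an elementary cycle of $G$ of weight at most $r$. Apply Lemma~\ref{lem:links} to $G$ itself, with no added edges and with one vertex of $c$ as the only terminal. It writes $c$ as a sum of fundamental cycles of a tree of canonical paths, each of weight at most $r$. Hence $Z_r(G)$ is spanned by elementary cycles of weight at most $r$ that consist of one edge and two canonical paths.

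If such a cycle avoids $Q$, none of its three parts is expensive. Its price is then less than $3\theta\leq1$, and it lies in $C(G,y)$. Otherwise it contains a terminal, and Lemma~\ref{lem:exceptional} places it in $D_r+\Lambda+\F^Q$. By~\eqref{eq:cheap}, we conclude that $Z_r(G)\subseteq C(G,y)+\Lambda+\F^Q$. Therefore
\[
z_G(r)\leq\dim C(G,y)+3\mu_g(G)|Q|\leq\dim C(G,y)+\kappa Y .
\]
This holds for every $y$, and $z_G(r)$ is an integer.\qed
\end{proof}

We now find $\rho(G)$ independent cycles with low congestion. Algorithm~\ref{algo:pack} uses exponential prices, as in online routing~\cite{AAF97}. Edge prices also underlie the sparse bases of~\cite{K26,LPS26}. Let $\chi=\kappa\lceil4\log n\rceil$.

\begin{algorithm}
\caption{Independent short cycles with low congestion}
\label{algo:pack}
\begin{algorithmic}[1]
\Function{Pack}{$G$}
\State $A\gets\emptyset$, and $y(e)\gets1$ for every $e\in E(G)$
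\While{some elementary cycle of weight at most $R$ is outside $\spn(A)$}
\State let $c$ be such a cycle of minimum price $y(c)$
\State multiply $y(e)$ by $1+1/\kappa$ for every $e\in c$
\If{$y(E(G))>n^4$} \Return $A$
\EndIf
\State $A\gets A\cup\{c\}$
\EndWhile
\State \Return $A$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:pack}
Algorithm~\ref{algo:pack} returns a linearly independent set $A(G)$ of at least $\rho(G)$ elementary cycles of weight at most $R$, with congestion at most $\chi$. It runs in time polynomial in $n$, $W$ and $\log\kappa$.
\end{lemma}
\begin{proof}
If an edge lies in $\ell$ returned cycles, then $2^{\ell/\kappa}\leq(1+1/\kappa)^\ell\leq n^4$. So $\ell\leq\chi$.

Let $N=\rho(G)$ and $m=|E(G)|$, so that $N\leq m$. Suppose that the algorithm has accepted $j<N$ cycles, and let $Y_j$ be the current total price. As $j<z_G(R)$, the loop finds a cycle $c$. Let $h=y(c)>0$. Every cycle of weight at most $R$ and price less than $h$ lies in $\spn(A)$, because the elementary cycles into which it decomposes do. The price function $y/h$ therefore shows that
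\[
N\leq j+\kappa Y_j/h .
\]
The update raises the total price by $h/\kappa\leq Y_j/(N-j)$. The same bound held in the earlier iterations, so
\[
Y_{j+1}\leq m\prod_{i=0}^{j}\frac{N-i+1}{N-i}=\frac{m(N+1)}{N-j}\leq m(m+1)\leq n^4 .
\]
Thus $c$ is accepted, and at least $N$ cycles are returned.

To find $c$, we use de Pina's parity method~\cite{dP95}. Compute a basis of the orthogonal complement of $\spn(A)$ in $\F^{E(G)}$. A cycle is outside $\spn(A)$ exactly when it has odd intersection with some vector $x$ of this basis. For each $x$, find a cheapest closed walk of weight at most $\min(R,nW)$ that traverses edges of $x$ an odd number of times. This is a dynamic program whose states record the first vertex, the current vertex, the weight and the parity.

Reduce the walk modulo $2$ and decompose it into elementary cycles. One of them has odd intersection with $x$, and its weight and price are at most those of the walk. Every elementary cycle weighs at most $nW$, so the cheapest cycle found over all $x$ is a valid choice of $c$. There are at most $m+1$ iterations, and the prices have $O(m\log(\kappa+1))$ bits.\qed
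\end{proof}

The sets $A(G_\tau)$ and $A(G_{\tau+1})$ may be unrelated. We therefore take only a few cycles from each, on a dyadic schedule, and introduce them gradually. The schedule follows the logarithmic method for dynamic data structures in its worst-case form~\cite{OvL81}.

\begin{lemma}
\label{lem:schedule}
Along any trajectory, a deterministic online algorithm can maintain a set $S_\tau$ of elementary cycles of $G_\tau$ of weight at most $R$ such that
\[
\dim\spn(S_\tau)\geq\rho(G_\tau)\qquad\text{and}\qquad|S_\tau\mathbin{\triangle}S_{\tau-1}|=O(\kappa\log^3 n)
\]
at every step. Its time per step is polynomial in $n$, $W$ and $\log\kappa$.
\end{lemma}
\begin{proof}
Let $L=\lceil2\log n\rceil$ and $b=2L\chi$. A \emph{block of level $i$}, for $0\leq i\leq L$, is a time interval $J=[a,a+2^i)$, where $a\geq0$ is a multiple of $2^i$. Its \emph{planning time} is
\[
p(J)=\max(0,\;a-2^i+1).
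\]
If $i<L$, its \emph{parent} is the block $J'=[a',a'+2^{i+1})$ that contains it. Since $a-a'\in\{0,2^i\}$, we have
\begin{equation}
\label{eq:drift}
0\leq p(J)-p(J')\leq2^{i+1}.
\end{equation}

\emph{Planning.} At time $p(J)$ we compute a linearly independent set $I_J$ of cycles of $G_{p(J)}$ and a subset $X_J\subseteq A(G_{p(J)})$. Blocks with the same planning time are treated by decreasing level, so each parent is treated before its children.

If $i=L$, set $I_J=X_J=A(G_{p(J)})$. If $i<L$, start from the cycles of $I_{J'}$ that are contained in $G_{p(J)}$. Add cycles of $A(G_{p(J)})$ one by one, preserving linear independence, until $b2^i$ have been added or no more can be. Let $X_J$ be the set of added cycles and $I_J$ the resulting set.

In both cases $|X_J|\leq b2^i$, where for $i=L$ we use $2^L\geq n^2$. Also, $I_J$ is contained in the union of the sets $X_K$ over the blocks $K\supseteq J$.

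We prove by decreasing induction on the level that
\begin{equation}
\label{eq:invariant}
|I_J|\geq\rho(G_{p(J)}).
\end{equation}
If $i=L$, or if fewer than $b2^i$ cycles were added, then $I_J$ spans $A(G_{p(J)})$, and Lemma~\ref{lem:pack} gives~\eqref{eq:invariant}. Otherwise, suppose that $u$ deletions and $v$ insertions occur between times $p(J')$ and $p(J)$. The set $I_{J'}$ lies in a union of at most $L$ sets of congestion at most $\chi$. So at most $uL\chi$ of its cycles are not contained in $G_{p(J)}$. By Lemma~\ref{lem:lipschitz}, $\rho(G_{p(J)})\leq\rho(G_{p(J')})+v\kappa$. The induction hypothesis gives
\[
|I_J|\geq\rho(G_{p(J)})-v\kappa-uL\chi+b2^i .
\]
By~\eqref{eq:drift}, $v\kappa+uL\chi\leq2^{i+1}L\chi=b2^i$. This proves~\eqref{eq:invariant}.

\emph{Activation.} For $J=[a,a+2^i)$, split $X_J$ into $2^i$ possibly empty \emph{packets} of at most $b$ cycles, numbered $s=0,\dots,2^i-1$. Packet $s$ is \emph{active} at the times $\tau\geq0$ with
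\[
|\tau-(a+s)|<2^i .
\]
No packet is active before time $p(J)$, so this rule is online. All packets of $J$ are active at every time in $J$. Let $S_\tau$ be the set of cycles that belong to a packet active at time $\tau$ and are contained in $G_\tau$.

The block $J=[\tau,\tau+1)$ has planning time $\tau$. So $I_J$ consists of cycles of $G_\tau$, and each of them lies in a packet of a block that contains $\tau$. Hence $I_J\subseteq S_\tau$, and~\eqref{eq:invariant} gives the bound on the dimension.

\emph{Recourse.} Within one level, distinct packets have distinct values of $a+s$. Thus, at each step and on each level, at most one packet becomes active and at most one becomes inactive. These packets contain at most $2(L+1)b$ cycles in total.

Every other cycle of $S_\tau\mathbin{\triangle}S_{\tau-1}$ lies in a packet active at time $\tau$ and contains the updated edge. The block of such a packet satisfies $\tau-2^{i+1}<a<\tau+2^i$, which leaves at most three blocks per level. Each $X_J$ has congestion at most $\chi$, so there are at most $3(L+1)\chi$ such cycles. The total is $O(L^2\chi)=O(\kappa\log^3n)$.

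Each step needs one call to Algorithm~\ref{algo:pack} and Gaussian elimination for $O(L)$ blocks.\qed
\end{proof}

It remains to combine the thresholds into a single basis.

\begin{theorem}
\label{theo:online}
Let $g\geq1$ be an integer, let $0<\varepsilon\leq1$ and let $\mu\geq1$. Given these values, $n$ and $W$, a deterministic online algorithm maintains a $(1+\varepsilon)g$-minimum basis of elementary cycles along every trajectory whose graphs satisfy $\mu_g(G_\tau)\leq\mu$. At every step its recourse is
\[
O\bigl(\varepsilon^{-1}g\,\mu\,\log^4n\,\log(nW)\bigr),
\]
and its running time is polynomial in $n$, $W$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Every graph has $\mu_n=1$ and $\mu_g\leq n^2$, so we may assume $g\leq n$ and $\mu\leq n^2$. Set $\kappa=\lceil27g\mu\ln n\rceil$. Let $r_j=(1+\varepsilon)^j$ for $0\leq j\leq\lceil\log_{1+\varepsilon}(nW)\rceil$. For each $j$, run the algorithm of Lemma~\ref{lem:schedule} with $R=gr_j$, and call its output $S^j_\tau$. Return
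\[
B_\tau=\gr\Bigl(\bigcup_jS^j_\tau\Bigr).
\]

By Lemma~\ref{lem:dominates}, $S^j_\tau$ spans a space of dimension at least $z_{G_\tau}(r_j)$. By Lemma~\ref{lem:greedy}, the linearly independent set $B_\tau$ therefore has at least $z_{G_\tau}(r_j)$ cycles of weight at most $gr_j$. For the last index this number is $\nu(G_\tau)$, so $B_\tau$ is a cycle basis.

For $1\leq r\leq nW$, choose $j$ with $r\leq r_j\leq(1+\varepsilon)r$. Then $B_\tau$ has at least $z_{G_\tau}(r)$ cycles of weight at most $(1+\varepsilon)gr$. The function $z_{G_\tau}$ is zero below $1$ and constant from $nW$ on. Hence $B_\tau$ is $(1+\varepsilon)g$-minimum.

There are $O(\varepsilon^{-1}\log(nW))$ thresholds, and each set $S^j_\tau$ changes by $O(g\mu\log^4n)$ cycles per step. Lemma~\ref{lem:greedy} gives the bound on the recourse.\qed
\end{proof}

\begin{theorem}
\label{theo:main}
Fix a real number $\alpha>1$ that is not an even integer. Let $U$ be an $n$-vertex graph that is not a forest, and let $\mu=\mu_{\lfloor\alpha\rfloor}(U)$.
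\begin{enumerate}
\item Suppose that the weights are bounded by a fixed polynomial in $n$. Given $\mu$, a deterministic polynomial-time online algorithm maintains an $\alpha$-minimum basis along every trajectory of subgraphs of $U$, with recourse $O(\mu\log^5n)$ at every step.
\item For some weights of size $O(n)$ and some periodic trajectory of subgraphs of $U$, every sequence of $\alpha$-approximate bases has average recourse $\Omega(\mu)$.
\end{enumerate}
The implied constants depend only on $\alpha$ and on the polynomial.
\end{theorem}
\begin{proof}
If $\alpha$ is not an integer, apply Theorem~\ref{theo:online} with $g=\lfloor\alpha\rfloor$ and a fixed rational $\varepsilon\in(0,\alpha/g-1]$. If $\alpha=2t+1$, apply it with $g=2t$ and $\varepsilon=1/(2t)$, using $\mu_{2t}(U)\leq2\mu$ from Lemma~\ref{lem:density}. For the second statement, apply Theorem~\ref{theo:host} with $g=\lfloor\alpha\rfloor$ and $\delta=g+1-\alpha$.\qed
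\end{proof}

The Erd\H{o}s girth conjecture~\cite{E64} for an integer $t\geq1$ asserts that there are arbitrarily large graphs with $p$ vertices, $\Omega(p^{1+1/t})$ edges and girth greater than $2t$. It holds for $t=1$ by complete bipartite graphs, for $t=2$ by incidence graphs of projective planes, and for $t=3,5$ by~\cite{B66}.

\begin{corollary}
\label{cor:table}
The bounds of Table~\ref{tab:results} hold. The upper bounds hold at every step, for $\alpha$-minimum bases computed online in polynomial time. The lower bounds hold on average, for $\alpha$-approximate bases and infinitely many $n$.
\end{corollary}
\begin{proof}
For the upper bounds, combine Theorem~\ref{theo:online} with Lemma~\ref{lem:density}. For fixed $\alpha$, take $g=2$ or $g=2t$ and a small fixed $\varepsilon$. For the last row, take $t=\lceil\log n/\log\log n\rceil$, $g=2t$ and $\varepsilon=1$. Then $\mu_g\leq1+n^{2/t}\leq1+\log^2n$.

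For the lower bounds, apply Theorem~\ref{theo:subcubic}. If $\alpha<2$, take $g=1$ and $\delta=2-\alpha$, and let $H$ consist of two vertices and $q$ parallel edges. If $\alpha<2t+2$, take $g=2t+1$ and $\delta=\min(1,2t+2-\alpha)$. Start from a graph given by the girth conjecture, and let $H$ be a bipartite subgraph with at least half of its edges. Its girth is greater than $2t+1$, and $q/p=\Omega(q^{1/(t+1)})$. In both cases $q=\Omega(n/\log n)$.

Finally, Erd\H{o}s and Sachs~\cite{ES63} proved that for all $\Delta\geq3$ and $g\geq2$ there is a $\Delta$-regular graph of girth greater than $g$ with $\Delta^{O(g)}$ vertices. Use it with $g=\max(2,\lceil\alpha\rceil)$ and $\delta=1$. The resulting trajectory has at most $\Delta^{Kg}$ vertices, for an absolute constant $K$, and its average recourse is at least $\Delta/(4g)$. Take $\Delta=\lfloor n^{1/(Kg)}\rfloor$ and pad with isolated vertices. If $\alpha=o(\log n/\log\log n)$, then $\Delta/(4g)$ grows faster than every power of $\log n$.\qed
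\end{proof}

For subgraphs of one fixed plane graph, the boundaries of the bounded faces already give a $2$-approximate basis with constant recourse. That basis need not be $\alpha$-minimum for any constant $\alpha$, since a graph with a triangle may have only long faces. Corollary~\ref{cor:table} gives the stronger guarantee, needs no common embedding, and covers every excluded minor.

\section{Concluding remarks}
\label{sec:conclu}

Up to polylogarithmic factors, the optimal recourse is constant between consecutive even values of the ratio, and it is given by the density of minors of large girth. At a ratio of exactly $2t$, our results only place it between $\mu_{2t}$ and $\mu_{2t-1}$, up to such factors. Theorem~\ref{theo:intersection} suggests that the smaller value may be the right one.

Three other questions remain open. The first is the true logarithmic overhead, which we have not tried to optimize. The second is whether the running time per update can be brought close to the recourse. The third is whether similar bounds hold when the basis must depend only on the current graph and on a shared random seed. That would allow rings to be compared between independent simulations.

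\appendix

\section{Proofs of Lemmas~\ref{lem:density} and~\ref{lem:greedy}}
\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:density}]
Let $H$ be a minor of $G$ of girth greater than $2t$, with $p$ vertices and $q$ edges. It is simple, and it has a spanning bipartite subgraph with at least $q/2$ edges. That subgraph has girth greater than $2t+1$, which gives the first inequality.

The Moore bound~\cite{AHL02} implies $q\leq p^{1+1/t}+p$. If $x=q/p\geq1$, then $p\geq(x-1)^t$, and so $m\geq xp\geq(x-1)^{t+1}$. This is the second inequality.

Finally, a simple planar graph on $p$ vertices has at most $3p$ edges, and a simple graph on $p$ vertices with no $K_h$ minor has $O(ph\sqrt{\log h})$ edges~\cite{Ko84,T84}. Both classes are closed under minors.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:greedy}]
By induction along the order, the members of $\gr(S)$ in any initial segment of $S$ form a basis of the span of that segment. This proves the first statement.

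For the second, it suffices to treat $S'=S\cup\{c\}$. A member of $S$ that is spanned by its predecessors in $S$ is also spanned by its predecessors in $S'$. Hence $\gr(S')\subseteq\gr(S)\cup\{c\}$. Since $|\gr(S')|\geq|\gr(S)|$, at most one cycle enters and at most one leaves.\qed
\end{proof}

\end{document}
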